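\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}

\title{$XX^{t}$ by Signed Trilinear Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give TAXX, an explicit recursive algorithm for $XX^{t}$ with $X\in\mathbb{R}^{n\times m}$. For square $X$, with general products computed by Strassen's algorithm, TAXX asymptotically costs $0.4586$ of a general product. The constant is $0.6341$ for RXTX and $0.5143$ for Gram-18, the current State-of-the-Art. The $10.8\%$ saving applies both to multiplications and to total operations. TAXX stays ahead of Gram-18 whenever the two use the same general multiplication algorithm of exponent at least $2.76$. It is obtained by making Pan's trilinear aggregation invariant under transposition, using only integer coefficients.
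\end{abstract}

\section{Introduction}

\begin{table}[H]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & RXTX \cite{rxtx} & Gram-18 \cite{gram18} & TAXX\\ \hline
Blocks & $4\times4$ & $4\times4$ & $64\times64$\\ \hline
General products, recursive calls & $26,\ 8$ & $18,\ 14$ & $52896,\ 2304$\\ \hline
Multiplications$/M(n)$, $n\to\infty$ & $\frac{26}{41}\approx0.6341$ & $\frac{18}{35}\approx0.5143$ & $\frac{52896}{115345}\approx\mathbf{0.4586}$\\ \hline
All operations$/M(n)$, $n\to\infty$ & $3.805$ & $3.086$ & $\mathbf{2.752}$\\ \hline
Multiplications for $n=64$ & $74794$ & $61838$ & $\mathbf{55200}$\\ \hline
\end{tabular}
\caption{Cost of $XX^{t}$ for a real $n\times n$ matrix. General products use the Strassen--Winograd algorithm, which performs $M(n)=n^{\log_27}$ multiplications.}
\end{table}

\begin{algorithm}[H]
\caption{TAXX, first stage: the products}\label{alg:products}
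\textbf{Input:} $X=\begin{pmatrix}A&B\\C&D\end{pmatrix}$, each quadrant consisting of $d\times d$ blocks of a common shape. Indices range over $1,\dots,d$.

\smallskip
\textbf{Signs:} let $\sigma(i,j)=1$ for $i\le j$ and $\sigma(i,j)=-1$ for $i>j$, and put
\[
\eps_{ijk}=\sigma(i,j)\,\sigma(i,k)\,\sigma(k,j),\qquad \eps'_{ijk}=-\eps_{jik}.
\]
\textbf{Two passes:} evaluate the list below once as written, and once with $(A,B,C,D,\eps)$ replaced by $(D,C,B,A,\eps')$. Quantities from the second pass carry a prime.
\[
a_k=\sum_iA_{ik},\qquad \bar a_j=\sum_kA_{jk},\qquad c_k=\sum_iC_{ik},\qquad z_k=a_k-c_k,
\]
\begin{align*}
p_{ijk}&=(A_{ij}+A_{jk}+A_{ki})(A_{ik}+A_{kj}+A_{ji})^{t} && i<j<k\\
m_{ijk}&=(A_{ij}+C_{jk}+\eps_{ijk}B_{ki})(A_{ik}+C_{kj}+\eps_{ikj}B_{ji})^{t} && \text{all } i,\ j<k\\
s_{ij}&=(A_{ij}-C_{jj}+\eps_{ijj}B_{ji})(A_{ij}-C_{jj}+\eps_{ijj}B_{ji})^{t} && \text{all } i,j\\
f_{jk}&=A_{jk}B_{kj}^{t} && \text{all } j,k\\
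u_{jk}&=A_{jk}(\bar a_j+c_k-2A_{jk})^{t} && \text{all } j,k\\
v_{jk}&=\textstyle C_{jk}\bigl(c_k+\sum_i\eps_{ikj}B_{ji}\bigr)^{t} && \text{all } j,k\\
h_{jk}&=(A_{jk}+A_{kj})(A_{jj}+A_{kk})^{t} && j<k\\
e^{Y}_{jk}&=Y_{jk}Y_{kj}^{t} && j\le k,\ Y\in\{A,C\}\\
w^{Y}_{jk}&=(Y_{jk}+z_j)(Y_{kj}+z_k)^{t} && j\le k,\ Y\in\{A,C\}\\
y^{Y}_{j}&=\textstyle z_j\bigl(\sum_k(Y_{kj}+z_k)\bigr)^{t} && \text{all } j,\ Y\in\{A,C\}
\end{align*}
The products $s_{ij}$, $e^Y_{jj}$ and $w^Y_{jj}$ are \textbf{recursive calls}. All others are \textbf{general products}.
\end{algorithm}

\begin{algorithm}[H]
\caption{TAXX, second stage: additions only}\label{alg:sums}
Extend the notation to the remaining indices, in agreement with the formulas of Algorithm~\ref{alg:products}:
\begin{gather*}
p_{ijk}=p_{jki}=p_{ikj}^{t}\quad(i,j,k\text{ distinct}),\qquad m_{ikj}=m_{ijk}^{t}\quad(j\ne k),\\
e^Y_{kj}=(e^Y_{jk})^{t},\qquad w^Y_{kj}=(w^Y_{jk})^{t}.
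\end{gather*}
Evaluate each line for both passes before going to the next. In the second pass, primed and unprimed quantities are exchanged.
\begin{align*}
\hat p_{ijk}&=p_{ijk}-e^A_{ij}-e^A_{jk}-e^A_{ki} && i,j,k\text{ distinct}\\
\hat m_{ijk}&=m_{ijk}-e^C_{jk}-\eps_{ikj}f_{ij}-\eps_{ijk}f_{ik}^{t} && j\neq k\\
\hat m_{ijj}&=e^C_{jj}+\eps_{ijj}(f_{ij}+f_{ij}^{t})-s_{ij}\\
\hat w^Y_{jk}&=w^Y_{jk}-e^Y_{jk}\\
\alpha_{ik}&=\textstyle\sum_j\hat m_{ijk}-u_{ik}^{t}+v'_{ki}\\
\beta_{jk}&=\textstyle\sum_i\hat m_{ijk}-v_{jk}-v_{kj}^{t} && j<k\\
\delta_{jk}&=\textstyle\sum_{i\ne j,k}\hat p_{ijk}+h_{jk}+h_{jk}^{t}-u_{jk}-u_{kj}^{t} && j<k\\
\kappa^Y_j&=\textstyle\sum_k\hat w^Y_{jk}-y^Y_j\\
F_{ik}&=\alpha_{ik}+(\alpha'_{ki})^{t}\\
E_{kj}&=\delta_{jk}-\beta_{jk}-\hat w^A_{jk}+\hat w^C_{jk},\qquad E_{jk}=E_{kj}^{t} && j<k\\
E_{jj}&=\textstyle\kappa^A_j-\kappa'^{B}_j+\sum_lF_{jl}-\sum_{l\ne j}E_{jl}
\end{align*}
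\textbf{Output:} $XX^{t}=\begin{pmatrix}E&F\\F'&E'\end{pmatrix}$.
\end{algorithm}

Strassen \cite{strassen} showed that an identity on a few blocks, applied recursively, speeds up every large matrix product. The Gram matrix $XX^{t}$ is a basic step in least squares, covariance estimation and matrix-based optimizers. It has the same exponent as a general product, so algorithms for it are compared by their leading constants.

We use the terminology of \cite{gram18}. Cut $X$ into $b\times b$ blocks. A \emph{$(g,q)$ scheme} forms $g$ general products $UV^{t}$ and $q$ products $UU^{t}$, where $U$ and $V$ are linear combinations of the blocks. It expresses every block of $XX^{t}$ as a linear combination of these products and their transposes, for blocks of every shape. Suppose that a general $n\times n$ product costs $n^{\omega}$ multiplications and that $q<b^{\omega}$. Then the scheme, applied recursively, costs $(\gamma(\omega)+o(1))\,n^{\omega}$, where
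\begin{equation}\label{eq:gamma}
\gamma(\omega)=\frac{g}{b^{\omega}-q}.
\end{equation}

We construct a scheme for every even block size $b=2d$ and call it TAXX (Trilinear Aggregation for $XX^{t}$). Algorithms~\ref{alg:products} and~\ref{alg:sums} describe it in full. There and below, $Y_{jk}^{t}$ means $(Y_{jk})^{t}$. At Strassen's exponent the ratio of TAXX is $0.4800$ for $b=32$ and $0.4586$ for $b=64$.

\subsection{Related Works}
Splitting into $2\times2$ blocks gives the ratio $2/3$ at Strassen's exponent \cite{arrigoni}. Rybin, Zhang and Luo \cite{rxtx} lowered it to $26/41$ with RXTX. Khoruzhii, Gel{\ss} and Pokutta \cite{flip} reached $22/37$, using triangular products as recursive calls. The closest result is Gram-18 of Yang and Jang \cite{gram18}, with ratio $18/35$. These three schemes use $4\times4$ blocks and were found by computer search. Yang and Jang ask whether $18/35$ can be beaten, and note that they have no lower bound on the ratio. Over $\mathbb{C}$ and over finite fields, Dumas, Pernet and Sedoglavic \cite{dps} obtain $1/2$. Their method needs a matrix $J$ with $JJ^{t}=-I$, so it does not apply over $\mathbb{R}$.

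Trilinear aggregation is due to Pan \cite{pan78,pan82}, who multiplies general $b\times b$ matrices with $b^3/3+O(b^2)$ products. We take from him the split into quadrants, the shape of the three-term products $p$ and $m$, and the cancellation of unwanted terms between different products. Related aggregates are used for contractions with symmetric inputs; see \cite{sb}. The products $w$ follow Winograd's inner product identity \cite{winograd}. Our contribution is to make the aggregation invariant under transposition over $\mathbb{R}$ at a cost of only $O(b^2)$ products. This is done by the signs $\eps_{ijk}$, the recursive calls $s_{ij}$, and the shared corrections $u$ and $v$.

\section{Analysis of TAXX}

We use the following counts for $n\times n$ inputs:
\begin{itemize}
\item $T(n)$ and $T_+(n)$ are the multiplications and the total operations of TAXX with $b=64$;
\item $M(n)=n^{\log_27}$ and $M_+(n)=6n^{\log_27}-5n^2$ are the same counts for a general product by the Strassen--Winograd algorithm, when $n$ is a power of two (see \cite{rxtx}).
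\end{itemize}
Transpositions and sign changes are free, and doubling counts as an addition.

\subsection{Number of multiplications}

\begin{theorem}\label{thm:main}
For every even $b\ge2$, TAXX is a $(g,q)$ scheme with integer coefficients, where
\[
g=\frac{b^3-b}{6}+\frac{9b^2}{4},\qquad q=\frac{b^2}{2}+4b .
\]
For $b=64$ and $n$ a power of $64$, its number of multiplications is
\[
T(n)=\frac{52896}{115345}\,M(n)+\frac{62449}{115345}\,n^{\log_848}.
\]
\end{theorem}

\begin{proof}
Steps 1--4 show that the output is $XX^{t}$, and Step 5 counts the products.

For $j\ne k$ we have $\sigma(j,k)=-\sigma(k,j)$. Also $\eps'_{ijk}=-\sigma(j,i)\sigma(j,k)\sigma(k,i)$. Hence
\begin{equation}\label{eq:signs}
\eps_{ikj}=-\eps_{ijk}\ \text{ and }\ \eps'_{ikj}=-\eps'_{ijk}\quad(j\ne k),\qquad \eps'_{jik}=-\eps_{ijk}\quad(\text{all } i,j,k).
\end{equation}
We use no other property of the signs, and \eqref{eq:signs} is symmetric in $\eps$ and $\eps'$. So every identity proved for the first pass has a mirror image for the second.

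\medskip\noindent\emph{Step 1: expansion of $\hat m$.} We claim that, for all $i,j,k$,
\begin{equation}\label{eq:m}
\begin{split}
\hat m_{ijk}={}&A_{ij}A_{ik}^{t}+A_{ij}C_{kj}^{t}+C_{jk}A_{ik}^{t}+\eps_{ikj}C_{jk}B_{ji}^{t}+\eps_{ijk}B_{ki}C_{kj}^{t}\\
&-B_{ki}B_{ji}^{t}-2[j=k]\,A_{ij}A_{ij}^{t},
\end{split}
\end{equation}
where $[j=k]$ is $1$ if $j=k$ and $0$ otherwise.

For $j\ne k$, three of the nine terms of $m_{ijk}$ are $e^C_{jk}$, $\eps_{ikj}f_{ij}$ and $\eps_{ijk}f_{ik}^{t}$. The other six are those in \eqref{eq:m}, since $\eps_{ijk}\eps_{ikj}=-1$. For $j=k$, substitute into the definition of $\hat m_{ijj}$ the expansion
\[
s_{ij}=A_{ij}A_{ij}^{t}+B_{ji}B_{ji}^{t}-A_{ij}C_{jj}^{t}-C_{jj}A_{ij}^{t}-\eps_{ijj}(C_{jj}B_{ji}^{t}+B_{ji}C_{jj}^{t})+e^C_{jj}+\eps_{ijj}(f_{ij}+f_{ij}^{t}).
\]

\medskip\noindent\emph{Step 2: the quadrant $F$.} Summing \eqref{eq:m} over $j$ gives
\[
\sum_j\hat m_{ijk}=(AC^{t})_{ik}+\sum_j\eps_{ikj}C_{jk}B_{ji}^{t}+(\bar a_i+c_k-2A_{ik})A_{ik}^{t}-B_{ki}\Bigl(\sum_jB_{ji}-\sum_j\eps_{ijk}C_{kj}\Bigr)^{t}.
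\]
The third term is $u_{ik}^{t}$. By definition $v'_{ki}=B_{ki}(\sum_jB_{ji}+\sum_j\eps'_{jik}C_{kj})^{t}$, so by \eqref{eq:signs} the fourth term is $-v'_{ki}$. We obtain the following identity and its mirror image:
\[
\alpha_{ik}=(AC^{t})_{ik}+\sum_j\eps_{ikj}C_{jk}B_{ji}^{t},\qquad
\alpha'_{ki}=(DB^{t})_{ki}+\sum_j\eps'_{kij}B_{ji}C_{jk}^{t}.
\]
Since $\eps'_{kij}=-\eps_{ikj}$, the two sums cancel in $\alpha_{ik}+(\alpha'_{ki})^{t}$. Thus $F=AC^{t}+BD^{t}$.

\medskip\noindent\emph{Step 3: the off-diagonal blocks of $E$.} Fix $j<k$ and put $N_{jk}=\sum_iA_{ij}A_{ik}^{t}$. Summing \eqref{eq:m} over $i$ gives
\[
\sum_i\hat m_{ijk}=N_{jk}-(BB^{t})_{kj}+C_{jk}\Bigl(a_k+\sum_i\eps_{ikj}B_{ji}\Bigr)^{t}+\Bigl(a_j+\sum_i\eps_{ijk}B_{ki}\Bigr)C_{kj}^{t}.
\]
Subtracting $v_{jk}+v_{kj}^{t}$ leaves
\begin{equation}\label{eq:beta}
\beta_{jk}=N_{jk}-(BB^{t})_{kj}+C_{jk}z_k^{t}+z_jC_{kj}^{t}.
\end{equation}

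Next, for every $i$ let
\[
\pi_i=A_{ij}A_{ik}^{t}+A_{ki}A_{ji}^{t}+A_{jk}(A_{ik}+A_{ji})^{t}+(A_{ij}+A_{ki})A_{kj}^{t}.
\]
For $i\ne j,k$, expanding $p_{ijk}$ shows that $\pi_i=\hat p_{ijk}$. For $i\in\{j,k\}$,
\[
\pi_i=(A_{jk}+A_{kj})A_{ii}^{t}+A_{ii}(A_{jk}+A_{kj})^{t}+A_{jk}A_{jk}^{t}+A_{kj}A_{kj}^{t}.
\]
Therefore $h_{jk}+h_{jk}^{t}=\pi_j+\pi_k-2A_{jk}A_{jk}^{t}-2A_{kj}A_{kj}^{t}$. Summing $\pi_i$ over all $i$ now gives
\[
\sum_{i\ne j,k}\hat p_{ijk}+h_{jk}+h_{jk}^{t}
=N_{jk}+(AA^{t})_{kj}+A_{jk}(a_k+\bar a_j-2A_{jk})^{t}+(a_j+\bar a_k-2A_{kj})A_{kj}^{t}.
\]
Subtracting $u_{jk}+u_{kj}^{t}$ leaves
\begin{equation}\label{eq:delta}
\delta_{jk}=N_{jk}+(AA^{t})_{kj}+A_{jk}z_k^{t}+z_jA_{kj}^{t}.
\end{equation}

Finally, for all $j,k$, including $j=k$,
\begin{equation}\label{eq:w}
\hat w^Y_{jk}=Y_{jk}z_k^{t}+z_jY_{kj}^{t}+z_jz_k^{t}.
\end{equation}
By \eqref{eq:beta}--\eqref{eq:w}, both $N_{jk}$ and all terms containing $z$ cancel in $\delta_{jk}-\beta_{jk}-\hat w^A_{jk}+\hat w^C_{jk}$. So $E_{kj}=(AA^{t}+BB^{t})_{kj}$, and $E_{jk}$ is correct by symmetry.

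\medskip\noindent\emph{Step 4: the diagonal blocks of $E$.} Summing \eqref{eq:w} over $k$ and subtracting $y^Y_j$ gives $\kappa^Y_j=\sum_kY_{jk}z_k^{t}$. We have $z_k=\sum_l(A_{lk}-C_{lk})$ and $z'_k=\sum_l(D_{lk}-B_{lk})$, so
\[
\kappa^A_j=\sum_l(AA^{t}-AC^{t})_{jl},\qquad \kappa'^{B}_j=\sum_l(BD^{t}-BB^{t})_{jl}.
\]
By Step 2, $\kappa^A_j-\kappa'^{B}_j+\sum_lF_{jl}=\sum_l(AA^{t}+BB^{t})_{jl}$. By Step 3, subtracting $\sum_{l\ne j}E_{jl}$ leaves $(AA^{t}+BB^{t})_{jj}$.

Thus $E=AA^{t}+BB^{t}$. The mirror statements are $F'=DB^{t}+CA^{t}$ and $E'=DD^{t}+CC^{t}$, so the output is $XX^{t}$.

\medskip\noindent\emph{Step 5: counting.} One pass uses the following general products.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c}
$p$ & $m$ & $f,u,v$ & $h,e^A,e^C,w^A,w^C$ & $y^A,y^C$\\ \hline
$\binom d3$ & $d\binom d2$ & $3d^2$ & $5\binom d2$ & $2d$
\end{tabular}
\end{center}
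It also uses $d^2+4d$ recursive calls. Two passes give $g=(4d^3-d)/3+9d^2$ and $q=2d^2+8d$, which are the stated values for $b=2d$. For $b=64$ we get
\[
T(n)=2304\,T(n/64)+52896\,M(n/64),\qquad T(1)=1 .
\]
Since $M(n)=117649\,M(n/64)$, the solution is $T(n)=\gamma M(n)+(1-\gamma)n^{\log_{64}2304}$ with $\gamma=52896/(117649-2304)$. Here $\log_{64}2304=\log_848$.
\end{proof}

The constant is the same along all powers of two. Indeed, once the size drops below $64$ we may use any method, and this changes $T(n)$ only by $O(n^{\log_848})$. For $b=32$ the theorem gives a $(7760,640)$ scheme, with ratio $7760/16167\approx0.4800$. The proof uses only distributivity and $(UV^{t})^{t}=VU^{t}$. So it also holds over every commutative ring, and for the conjugate transpose over $\mathbb{C}$.

\subsection{Total number of operations}

\begin{theorem}\label{thm:ops}
For $n$ a power of $64$, the total number of additions and multiplications of TAXX satisfies
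\[
T_+(n)\le\frac{317376}{115345}\,n^{\log_27}+157\,n^2 .
\]
\end{theorem}

\begin{proof}
We count the block additions in one pass, computing only one of any two quantities that are equal or mutually transposed. Forming the factors of $p$ and $m$, and then $\hat p$ and the $\hat m_{ijk}$ with $j<k$, takes $7\binom d3+7d\binom d2$ additions. The factors of $v$ take $d^3$. Each $\alpha_{ik}$, $\beta_{jk}$ and $\delta_{jk}$ takes $d+1$. The remaining quantities take at most the following multiples of $d^2$, which sum to $27$.
\begin{center}
\begin{tabular}{c|c|c|c|c|c|c|c|c|c|c}
$a,\bar a,c,z$ & $s$ & $u$ & $h$ & $w$ & $y$ & $\hat m_{ijj}$ & $\hat w$ & $\kappa$ & $F$ & $E$\\ \hline
3&2&3&1&2&4&3&2&2&1&4
\end{tabular}
\end{center}
For $d=32$, the two passes therefore take at most
\[
2\,(145824+32768+33\cdot2016+27\cdot1024)=545536
\]
block additions. Writing $r=n/64$, we get
\[
T_+(n)\le2304\,T_+(r)+52896\,M_+(r)+545536\,r^2=2304\,T_+(r)+317376\,M(r)+281056\,r^2 .
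\]
The bound follows by induction from $T_+(1)=1$, because $2304+115345=7^6$ and $2304\cdot157+281056\le157\cdot64^2$.
\end{proof}

The leading constant is below $2.752$. It is $156/41\approx3.805$ for RXTX \cite{rxtx} and $6\cdot\frac{18}{35}\approx3.086$ for Gram-18. At $n=4096$ the whole bound of Theorem~\ref{thm:ops} is already below $2.95\,M(n)$.

\subsection{Other algorithms for the general products}

A ratio quoted against Strassen's algorithm needs some care. The ratio of any scheme can be made arbitrarily small by enlarging the block size and hiding a faster general algorithm inside it. For example, combining Gram-18 with the $48$-multiplication algorithm for $4\times4$ matrices \cite{alphaevolve,dps48} gives a scheme with $b=64$ and ratio $0.4969$. To remove this effect, we give both schemes the same general algorithm.

\begin{theorem}\label{thm:compare}
For every $\omega\ge2.76$, the ratio \eqref{eq:gamma} of TAXX with $b=64$ is strictly smaller than that of Gram-18.
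\end{theorem}

\begin{proof}
Put $x=4^{\omega}$, so that $x>45.8$. The inequality $52896/(x^3-2304)<18/(x-14)$ is equivalent to $3x^3-8816x+116512>0$. This polynomial exceeds $954$ at $x=45.8$ and is increasing for $x\ge32$.
\end{proof}

\begin{table}[H]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
General algorithm & $\omega$ & RXTX & Gram-18 & TAXX\\ \hline
Conventional & $3$ & $0.464$ & $0.360$ & $\mathbf{0.204}$\\
Strassen \cite{strassen} & $2.8074$ & $0.634$ & $0.514$ & $\mathbf{0.459}$\\
$4\times4$ with $48$ products \cite{dps48} & $2.7925$ & $0.650$ & $0.529$ & $\mathbf{0.488}$\\
$44\times44$ with $36133$ products \cite{pan82} & $2.7734$ & $0.671$ & $0.550$ & $\mathbf{0.530}$\\ \hline
\end{tabular}
\caption{The ratio $\gamma(\omega)$ at the exponents of four general algorithms.}
\end{table}

A scheme can have a ratio below $1/2$ only if it contains a general algorithm that is faster than its baseline.

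\begin{theorem}\label{thm:lower}
Let $\rho(b)$ be the least number of multiplications in a real bilinear algorithm for general $b\times b$ matrices. Every real $(g,q)$ scheme of block size $b$ satisfies $2g+q\ge\rho(b)$. In particular, $\gamma(\omega)\ge1/2$ whenever $q<b^{\omega}\le\rho(b)$.
\end{theorem}

\begin{proof}
Given $b\times b$ matrices $P$ and $Q$, run the scheme on the $2\times1$ blocks $X_{ik}=(P_{ik},Q_{ik})^{t}$. The $(1,2)$ entry of output block $(i,j)$ is $(PQ^{t})_{ij}$. Consider a product whose factors are given by linear forms $\lambda$ and $\mu$. Its $(1,2)$ entry is $\lambda(P)\mu(Q)$, and that of its transpose is $\mu(P)\lambda(Q)$. The two coincide for a recursive call. So $PQ^{t}$ is computed with $2g+q$ bilinear multiplications. If $b^{\omega}\le\rho(b)$, it follows that $b^{\omega}-q\le2g$.
\end{proof}

For TAXX, $2g+q=b^3/3+5b^2+11b/3$, which has the same leading term as Pan's algorithm. A ratio below $1/2$ at Strassen's exponent with $4\times4$ blocks would require $2g+q\le48$, whereas Gram-18 has $2g+q=50$.

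\section{Design Methodology}

\subsection{Description of signed aggregation}
The product $m_{ijk}$ contains three useful terms: $A_{ij}C_{kj}^{t}$, $C_{jk}A_{ik}^{t}$ and $B_{ki}B_{ji}^{t}$. It is therefore used in three output blocks. Its transpose is $m_{ikj}$, so only half of these products have to be computed. After summation over one index, most unwanted terms collapse into $O(d^2)$ products. Two kinds do not, and these have to cancel.

The first is $N_{jk}=\sum_iA_{ij}A_{ik}^{t}$. In the sum of the $p_{ijk}$ it has the same sign as $AA^{t}$, so in the sum of the $m_{ijk}$ it must have the sign opposite to $BB^{t}$. A constant coefficient of $B$, equal in both factors, would have to be $\sqrt{-1}$. We use instead real signs with $\eps_{ijk}\eps_{ikj}=-1$.

The second is $\sum_j\eps_{ikj}C_{jk}B_{ji}^{t}$, which cancels between the two passes when $\eps'_{kij}=-\eps_{ikj}$. Together, these requirements force $\eps$ to be alternating on distinct indices. The varying signs create the sums in the corrections $v$. Each $v$ serves two outputs, one in a diagonal quadrant and one in an off-diagonal quadrant, and so does each $u$. This sharing keeps the $b^2$ term small.

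\subsection{Example: the cancellation for a 2-by-2 block matrix}
The case $d=1$ saves nothing, but it shows how the two passes fit together. Here $\eps_{111}=1$ and $\eps'_{111}=-1$, and
\[
\hat m=CC^{t}+AB^{t}+BA^{t}-(A-C+B)(A-C+B)^{t},\qquad u=A(C-A)^{t},\qquad v'=B(B-C)^{t}.
\]
Hence $\alpha=\hat m-u^{t}+v'=AC^{t}+CB^{t}$. The second pass gives $\alpha'=DB^{t}-BC^{t}$. The unwanted term $CB^{t}$ disappears from $F=\alpha+(\alpha')^{t}=AC^{t}+BD^{t}$.

\section{Conclusion}

TAXX lowers the asymptotic constant for real $XX^{t}$ from $18/35$ to $52896/115345<0.4586$. This is $10.8\%$ below Gram-18 and $27.7\%$ below RXTX, both in multiplications and in total operations.

The gain comes with a larger block size. Gram-18 still uses fewer multiplications for $n=4$ and $n=16$, and Theorem~\ref{thm:compare} does not cover exponents below $2.76$. Our results are operation counts; we have not measured running time or rounding error. Whether $18/35$ can be improved with $4\times4$ blocks remains open.

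\end{document}
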